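# Weight-Sharing Ranks Sampled Architectures Correctly When Layers Interact Weakly

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight-sharing methods for neural architecture search (NAS) assume that one set of weights orders architectures as separate training would. We prove this for a class of deep, nonconvex search spaces. Suppose that replacing one of $L$ layers changes the risk by $O(1/L)$, that swapping adjacent layers changes it by $O(1/L^2)$, and that any two layers interact by at most $\Gamma/L^2$. Uniformly smooth residual networks with branches scaled by $1/L$ satisfy this with $\Gamma=O(1)$. Let $\Gamma=o(\sqrt L)$, and give the uniform sampling distribution a vanishing random perturbation. Then, with high probability, all shared weights with excess risk $o(1/\Gamma)$ predict the optimal standalone risks of sampled architectures to within $o(L^{-1/2})$, up to a common offset. Kendall's rank correlation therefore tends to one whenever the standalone risks have a spread of order $L^{-1/2}$, the largest possible. Both $o(\cdot)$ conditions are sharp, and the perturbation cannot be omitted. For bounded $\Gamma$ we also show that a randomly initialized, stagewise policy-gradient controller reaches asymptotically the same distribution, over any bounded horizon, whether it uses near-optimal shared weights or trains every architecture separately.

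## 1. Introduction

Weight-sharing (Pham et al., 2018) replaces thousands of training runs by one, in the hope that architectures which do well with the shared weights also do well when trained alone. Khodak et al. (2020) proposed feature map selection as a tractable setting for studying this hope, and observed a strong correlation between shared and standalone performance there. Their theorems, however, concern a bilevel problem in which every configuration has its own weights. The correlation itself was left unexplained.

We prove that the correlation tends to one in deep search spaces with weakly interacting layers, provided that the supernet is trained to near-optimality and the architectures are not degenerately close in quality. The proof needs no convexity, no linearization in the weights, and no uniqueness of the optimum. It does need a small random bias in the sampling probabilities, and we show that this is necessary. We also find the orders of interaction strength and training error at which the guarantee breaks down. Finally, we extend the analysis to a controller that updates the sampling distribution, and to residual supernets trained on a number of examples that need not grow with depth.

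### 1.1 Background

We consider single-path search spaces (Guo et al., 2020), in which a configuration $c\in[K]^L$ picks one of $K\ge2$ operations in each of $L$ layers. A *block* is a pair $b=(o,v)$, where $o$ is an operation and $v$ belongs to its weight set $\mathcal W_o$. A network with blocks $b_1,\dots,b_L$ has a bounded risk $\Phi(u;b_1,\dots,b_L)$, where $u$ collects the weights outside the searched layers. The shared weights $w$ consist of $u$ and one $w_{l,o}\in\mathcal W_o$ for each layer and operation. The *shared* and *standalone* risks of $c$ are
$$\ell(w,c)=\Phi\big(u;(c_1,w_{1,c_1}),\dots,(c_L,w_{L,c_L})\big),\qquad F(c)=\inf_w\ell(w,c).$$

A *profile* $\theta=(\theta_1,\dots,\theta_L)$ is a list of probability vectors on $[K]$, and $c\sim\theta$ means that the $c_l\sim\theta_l$ are independent. Identifying each configuration with its one-hot profile, we extend both risks by
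$$\ell(w,\theta)=\mathbb E_{c\sim\theta}\,\ell(w,c),\qquad F(\theta)=\inf_w\ell(w,\theta).$$
We call $w$ *$\varepsilon$-optimal* for $\theta$ if $\ell(w,\theta)\le F(\theta)+\varepsilon$.

Random search with weight-sharing (RS-WS) minimizes $\ell(\cdot,\theta)$ for the uniform profile and uses the result to score random configurations (Bender et al., 2018; Li and Talwalkar, 2019). Its usual measure of success is Kendall's correlation over independent $c,c'\sim\theta$:
$$\tau=\mathbb E\Big[\operatorname{sign}\big(\ell(w,c)-\ell(w,c')\big)\operatorname{sign}\big(F(c)-F(c')\big)\Big].$$

### 1.2 Limitations and Questions

Measured correlations range from strong (Bender et al., 2018) to negligible or negative (Zela et al., 2020; Zhang et al., 2020). Existing theory addresses other matters, such as convergence to stationary points (Li et al., 2021) and generalization under a train-validation split (Khodak et al., 2020; Oymak et al., 2021). We know of no earlier theorem showing that shared and standalone rankings agree in a deep nonlinear search space.

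The closest mathematical results fall short in two ways. Rounding bounds in optimal control compare a switched system with its average (Sager et al., 2012), and related averaging occurs in deep residual networks (Chizat, 2025). For random switching such comparisons have error of order $L^{-1/2}$, which is as large as the differences we must rank. The envelope expansion of Shapiro (1991) has the right precision, but it uses a uniform central limit theorem, and it is linear only when the optimizers agree. Here the weights can be tailored to the sampled architecture, so $\sup_w|\ell(w,c)-\ell(w,\theta)|$ need not even tend to zero. Nor is the set of optimizers known to be small, which is the version entropy question of Khodak et al. (2020).

We borrow cumulative discrepancy from the rounding literature and the envelope viewpoint from Shapiro. We combine them with the generic smoothness of semiconcave value functions (Cannarsa and Sinestrari, 2004).

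## 2. Weakly Interacting Layers: A Deep Setting for Understanding Weight-Sharing

Veit et al. (2016) observed that residual networks tolerate the deletion and reordering of a few layers. Our assumption is a quantitative, worst-case form of this property.

**Assumption 2.1** *There are $A,\Gamma\ge1$ such that, for every $u$ and every sequence of blocks:*

1. *replacing one block changes $\Phi$ by at most $A/L$;*
2. *the change caused by replacing one block varies by at most $\Gamma/L^2$ when another block is replaced;*
3. *swapping two adjacent blocks changes $\Phi$ by at most $A/L^2$.*

We treat $A$ and $K$ as constants and allow the interaction strength $\Gamma$ to grow with $L$. The letter $C$ denotes constants that depend only on $A$ and $K$, and on $B$ in the following setting.

**Setting 2.1** *In a **smooth residual supernet**, an example $(x,y)$ is mapped to a state $z_0$ by a stem with weights $u$, and then*
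$$z_l=z_{l-1}+\tfrac1L f_{b_l}(z_{l-1}),\qquad l=1,\dots,L.$$
*The loss is $h(u,z_L,y)$, and $\Phi$ is its mean under an arbitrary distribution of examples. The functions $f_b$ and $h$, and their first two derivatives in $z$, are bounded in norm by $B$.*

**Proposition 2.1** *Setting 2.1 satisfies Assumption 2.1 with $A$ and $\Gamma$ depending only on $B$.*

If the states stay in a fixed ball, a smooth cutoff shows that the bounds are needed only near that ball. The branches may thus be convolutions, attention layers or multilayer perceptrons, with smooth activations and bounded weights. Scaling branches by $1/L$ is also used in practice (Dey et al., 2025). When the stem and operations have no weights and $u$ is a linear predictor, the setting is feature map selection over the $K^L$ maps $\phi_c(x)=z_L$.

To perturb the sampling distribution, divide the layers into $m\le L$ consecutive *stages* whose lengths differ by at most one. A profile is *stagewise* if it is constant on each stage. For $\delta\in(0,1/2]$, the *$(m,\delta)$-perturbed profile* equals
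$$(1-\delta)\,\mathrm{Unif}([K])+\delta\,\pi_j$$
on stage $j$, where $\pi_1,\dots,\pi_m$ are independent and uniform on the probability simplex.

> **Algorithm 1:** RS-WS with perturbed sampling.
>
> **Input:** training set $T$, validation set $V$, parameters $m,\delta$, number of candidates $N$
>
> 1. Draw an $(m,\delta)$-perturbed profile $\theta$.
> 2. Find $w$ that approximately minimizes the training risk $\ell_T(w,\theta)$.
> 3. Draw $c^1,\dots,c^N\sim\theta$ independently.
>
> **Result:** the candidate with the smallest validation risk $\ell_V(w,c^i)$.

## 3. Ranking Guarantees for Shared Weights

We first use a single risk $\ell$ for both training and scoring, and return to finite samples in Section 3.2. All proofs are in the appendices.

**Theorem 3.1** *Suppose Assumption 2.1 holds, and let $\rho\in(0,1)$. With probability at least $1-\rho$ over the $(m,\delta)$-perturbed profile $\theta$, the following holds for all $\varepsilon\ge0$, all $\varepsilon$-optimal $w$ and all $q\ge2$. With $c\sim\theta$ and $\varepsilon_w=\ell(w,\theta)-F(\theta)$,*
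$$\big\|\ell(w,c)-F(c)-\varepsilon_w\big\|_{L^q}\le C\eta_q\sqrt{\frac qL},\qquad \eta_q=\frac1{\sqrt m}+m\sqrt{\frac{\Gamma\varepsilon}{\delta\rho}}+\frac{m^3\Gamma}{\delta\rho}\sqrt{\frac qL}.$$

If $\Gamma\varepsilon\to0$ and $\Gamma^2q/L\to0$, then letting $m\to\infty$ and $\delta,\rho\to0$ slowly gives $\eta_q\to0$. The error should be compared with the spread of the standalone risks, which we measure by
$$\sigma^2=L\operatorname{Var}_{c\sim\theta}F(c).$$
Bounded differences give $\sigma\le A$. The proof shows that, up to an error $C\eta_2$, $\sigma$ is comparable to the norm of the stagewise gradient of $F$ at $\theta$. It is therefore small only when changing the mix of operations has little first-order effect.

**Corollary 3.1** *On the event of Theorem 3.1, every $\varepsilon$-optimal $w$ has the following properties.*

1. *If $\sigma>0$, then $\tau\ge1-C(\eta_2/\sigma)^{2/3}$.*
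2. *Let $\hat c$ minimize $\ell(w,\cdot)$ among $N\ge2$ independent candidates $c^i\sim\theta$, and let $q=\max\{2,\log N\}$. If $\eta_q\le\sigma/C$, then*
$$\mathbb EF(c^1)-\mathbb EF(\hat c)\ \ge\ \Big(1-\frac{C\eta_q}{\sigma}\Big)\Big(\mathbb EF(c^1)-\mathbb E\min_iF(c^i)\Big).$$

Consider a smooth residual supernet with $\sigma$ bounded below. One training run with $\varepsilon\to0$ then recovers a $1-o(1)$ fraction of the gain from training all $N$ candidates separately, for any $N=e^{o(L)}$. The excess risk $\varepsilon$ may vanish arbitrarily slowly. Shared weights can thus order architectures correctly while falling short of standalone performance by far more than the architectures differ.

The next result shows that the conditions on the sampling distribution, on $\Gamma$ and on $\varepsilon$ cannot be relaxed.

**Theorem 3.2** *Fix $\beta\in(0,1]$. Each of the following occurs for a sequence of search spaces satisfying Assumption 2.1, with $K=2$, $A=O(1)$ and $\sigma$ bounded below.*

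1. *We have $\Gamma=O(1)$, but under the exactly uniform profile every $w$ has $\tau=0$.*
2. *We have $\Gamma=\beta\sqrt L$, but for any perturbed profiles the exactly optimal shared weights have $\limsup|\tau|\le\beta$.*
3. *For any prescribed $1\le\Gamma=o(\sqrt L)$ and any perturbed profiles, some $(\beta/\Gamma)$-optimal weights have $\tau\to-1$.*

Within Assumption 2.1, pairwise interactions of order $L^{-3/2}$ are therefore the threshold for a general ranking guarantee.

### 3.1 Search with a Controller

Random search stays close to its initial profile. A controller can move a distance of order one, so errors in its reward could accumulate. We compare idealized versions of search with separate training (Zoph and Le, 2017) and with weight-sharing (Pham et al., 2018).

The controller keeps one centered vector of $K$ logits per stage. Write $\alpha$ for these logits and $\theta(\alpha)$ for their softmax profile. Norms and gradients refer to the inner product $\langle a,v\rangle=\frac1L\sum_l a_l\cdot v_l$. Let $J(\theta)=\mathbb E_{c\sim\theta}F(c)$ be the mean standalone risk. The two controllers take exact policy-gradient steps:
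$$\bar\alpha^{t+1}=\bar\alpha^t-\gamma\nabla_\alpha J(\theta(\bar\alpha^t)),\qquad \alpha^{t+1}=\alpha^t-\gamma\nabla_\alpha\ell(w^t,\theta(\alpha^t)).$$
Here $w^t$ is any $\varepsilon$-optimal choice for $\theta(\alpha^t)$, held fixed when differentiating. Both controllers start from the same $(m,\delta)$-perturbed profile.

**Theorem 3.3** *Suppose Assumption 2.1 holds, and fix a horizon $H$. There is $C'=C'(A,K,\Gamma,m,\delta,H)$ with the following property. If $0<\gamma\le1/C'$ and $\gamma R\le H$, then with probability at least $1-\rho$ over the initialization, every admissible sequence $(w^t)$ satisfies*
$$\|\theta(\alpha^R)-\theta(\bar\alpha^R)\|+\big|J(\theta(\alpha^R))-J(\theta(\bar\alpha^R))\big|\le\frac{C'}{\rho}\big(\sqrt\varepsilon+L^{-1/4}\big).$$

The bound is uniform in the step size, and the weights may jump between unrelated near-optima at every step.

### 3.2 Finite Samples and the Bilevel Problem

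We now let $F$ be the standalone risk under a distribution $\mathcal D$, and let $T$ and $V$ be independent i.i.d. samples from $\mathcal D$.

**Corollary 3.2** *In Setting 2.1, suppose that $u$ and each block's weights lie in the ball of radius $B$ in $\mathbb R^d$. Suppose also that the stem, branches and loss are $B$-Lipschitz in their weights, and that $|T|\ge m^3d$. Let training minimize $\ell_T(\cdot,\theta)$ to within $\varepsilon_0$.*

1. *With probability at least $1-3\rho$, Corollary 3.1 holds for the scores $\ell_V(w,\cdot)$ of Algorithm 1. Here $\varepsilon=\varepsilon_0+C\rho^{-1}(d/|T|)^{1/3}$, and $(\rho|V|)^{-1/2}$ is added to $\eta_q$.*
2. *If also $|V|\ge m^3d$, then with probability at least $1-2\rho$, Theorem 3.3 holds for a weight-sharing controller that trains on $T$ and differentiates $\ell_V$. Here $\varepsilon=\varepsilon_0+C\rho^{-1}(d/\min\{|T|,|V|\})^{1/3}$.*

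Neither sample size depends on $L$, although the supernet has up to $KLd$ block weights and the differences being ranked shrink with $L$.

For small $T$, the natural target is instead the bilevel objective of Khodak et al. (2020): the validation risk of weights that minimize a training objective $\mathcal L_T$. We treat its standard penalized form (see, e.g., Kwon et al., 2023),
$$F_t(c)=\inf_w\Big\{\ell_V(w,c)+\tfrac1t\big(\mathcal L_T(w,c)-\inf_{w'}\mathcal L_T(w',c)\big)\Big\},\qquad 0<t\le1.$$
Two supernets suffice to predict it.

**Corollary 3.3** *Fix any $T$ and $V$ for which $\mathcal L_T$ and $\ell_V$ satisfy Assumption 2.1, and fix $t$. For the perturbed profile, let $w^0$ and $w^1$ be $\varepsilon$-optimal for $\mathcal L_T$ and $\mathcal L_T+t\ell_V$ respectively. With probability at least $1-2\rho$, the score*
$$\ell_V(w^1,c)+\tfrac1t\big(\mathcal L_T(w^1,c)-\mathcal L_T(w^0,c)\big)$$
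*equals $F_t(c)$ plus a constant, up to an error of $L^q$ norm at most $Ct^{-1}\eta_q\sqrt{q/L}$.*

None of these results requires a bound on the version entropy. There may be many near-optimal supernets computing different functions. At a typical profile, all of them nearly agree on the marginal value of each operation, and this determines the ranking.

## 4. Conclusion

In deep search spaces with weakly interacting layers, near-optimal shared weights and a small random sampling bias reproduce the standalone ranking of sampled architectures, provided that their spread is nondegenerate. The thresholds on interaction strength and training error are sharp, but our rates are slow and we have not optimized them. We assume that training approaches a global optimum and do not prove that gradient descent does so. Nonsmooth activations, repeated cells, and the unpenalized bilevel problem with a small training set remain open.

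## References

Gabriel Bender, Pieter-Jan Kindermans, Barret Zoph, Vijay Vasudevan, and Quoc Le. Understanding and simplifying one-shot architecture search. In *ICML*, 2018.

Piermarco Cannarsa and Carlo Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

Lénaïc Chizat. The hidden width of deep ResNets: Tight error bounds and phase diagrams. arXiv, 2025.

Nolan Dey et al. Don't be lazy: CompleteP enables compute-efficient deep transformers. arXiv, 2025.

Zichao Guo et al. Single path one-shot neural architecture search with uniform sampling. In *ECCV*, 2020.

Mikhail Khodak, Liam Li, Nicholas Roberts, Maria-Florina Balcan, and Ameet Talwalkar. A simple setting for understanding neural architecture search with weight-sharing. In *7th ICML Workshop on Automated Machine Learning*, 2020.

Jeongyeol Kwon, Dohyun Kwon, Stephen Wright, and Robert Nowak. A fully first-order method for stochastic bilevel optimization. In *ICML*, 2023.

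Liam Li and Ameet Talwalkar. Random search and reproducibility for neural architecture search. In *UAI*, 2019.

Liam Li, Mikhail Khodak, Maria-Florina Balcan, and Ameet Talwalkar. Geometry-aware gradient algorithms for neural architecture search. In *ICLR*, 2021.

Pierre-Louis Lions and Benjamin Seeger. Transport equations and flows with one-sided Lipschitz velocity fields. *Archive for Rational Mechanics and Analysis*, 2024.

Samet Oymak, Mingchen Li, and Mahdi Soltanolkotabi. Generalization guarantees for neural architecture search with train-validation split. In *ICML*, 2021.

Hieu Pham, Melody Y. Guan, Barret Zoph, Quoc V. Le, and Jeff Dean. Efficient neural architecture search via parameter sharing. In *ICML*, 2018.

Emmanuel Rio. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22, 2009.

Sebastian Sager, Hans Georg Bock, and Moritz Diehl. The integer approximation error in mixed-integer optimal control. *Mathematical Programming*, 133, 2012.

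Alexander Shapiro. Asymptotic analysis of stochastic programs. *Annals of Operations Research*, 30, 1991.

Andreas Veit, Michael Wilber, and Serge Belongie. Residual networks behave like ensembles of relatively shallow networks. In *NeurIPS*, 2016.

Arber Zela, Julien Siems, and Frank Hutter. NAS-Bench-1Shot1: Benchmarking and dissecting one-shot neural architecture search. In *ICLR*, 2020.

Yuge Zhang et al. Deeper insights into weight sharing in neural architecture search. arXiv:2001.01431, 2020.

Barret Zoph and Quoc V. Le. Neural architecture search with reinforcement learning. In *ICLR*, 2017.

## Appendix A. Ranking Results

We show that $F(c)$ depends essentially only on the frequencies of the operations in each stage, and that this dependence is smooth at most profiles. We then show that near-optimal shared weights have nearly the same gradient as $F$.

### A.1 Notation and Basic Estimates

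Let $Z$ be the space of $v\in(\mathbb R^K)^L$ with $\sum_o v_{l,o}=0$ for every $l$. As above, $\langle a,v\rangle=\frac1L\sum_l a_l\cdot v_l$, with norm $\|\cdot\|$. Let $P$ be the orthogonal projection that averages over each stage, so that $PZ$ has dimension $p=m(K-1)$. We write $|\cdot|_1$ for the $\ell_1$ norm of a vector or of a finitely supported signed measure. The notation $\theta[l\leftarrow o]$ means that entry $l$ is replaced by the point mass at $o$.

Define the seminorm
$$\operatorname{disc}(v)=\frac1{L^2}\sum_{l=1}^L\Big|\sum_{k\le l}(v-Pv)_k\Big|_1 .$$
The inner sum vanishes at the end of each stage, so $\operatorname{disc}(v)\le C\|v\|/m$.

We use the following inequality of Rio (2009): for martingale differences $X_l$ and $q\ge2$,
$$\Big\|\sum_lX_l\Big\|_{L^q}^2\le(q-1)\sum_l\|X_l\|_{L^q}^2.\tag{1}$$
Let $\theta$ be stagewise and $c\sim\theta$. Each coordinate of a partial sum of $c-Pc$ is a sum of at most $2L/m$ independent centered variables bounded by one. Each coordinate of $Pc-\theta$ is an average of at least $L/(2m)$ such variables. Hence
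$$\|\operatorname{disc}(c)\|_{L^q}\le C\sqrt{\frac q{mL}},\qquad \big\|\,\|Pc-\theta\|^2\big\|_{L^q}\le\frac{Cqm}L.\tag{2}$$

The gradient $\nabla\ell(w,\theta)\in Z$ has $l$-th component $(L\,\ell(w,\theta[l\leftarrow o]))_o$, centered to have sum zero. Its entries are at most $A$ in absolute value. Taking infima over $w$ gives
$$|F(\theta')-F(\theta)|\le\frac AL\sum_l|\theta'_l-\theta_l|_1\le C\|\theta'-\theta\|.\tag{3}$$

For fixed $u$, extend $\Phi$ multilinearly to lists $\mu=(\mu_1,\dots,\mu_L)$ of finitely supported probability measures on blocks. Then $\ell(w,\theta)=\Phi(\mu)$ when $\mu_l$ puts mass $\theta_{l,o}$ on $(o,w_{l,o})$. Along a segment of such lists with direction $\nu$, only mixed second derivatives appear. Assumption 2.1(2) therefore gives
$$\Big|\frac{d^2}{ds^2}\Phi(\mu+s\nu)\Big|\le\frac\Gamma{4L^2}\Big(\sum_l|\nu_l|_1\Big)^2.\tag{4}$$

**Lemma A.1** *The function $F-K\Gamma\|\cdot\|^2$ is concave on profiles. For all $w,\theta,\theta'$, with $a=\nabla\ell(w,\theta)$ and $c\sim\theta$,*
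$$\ell(w,\theta')\le\ell(w,\theta)+\langle a,\theta'-\theta\rangle+K\Gamma\|\theta'-\theta\|^2,\tag{5}$$
$$\|\ell(w,c)-\ell(w,\theta)-\langle a,c-\theta\rangle\|_{L^q}\le q\Gamma/L.\tag{6}$$

**Proof** By (4), the second derivative of $\ell(w,\cdot)$ in direction $v\in Z$ is at most $K\Gamma\|v\|^2$. This gives (5). It also gives the concavity, which is preserved under infima.

Let $D_l=\mathbb E[\ell(w,c)\mid c_{\le l}]-\mathbb E[\ell(w,c)\mid c_{<l}]$. The variable in (6) is the sum of the martingale differences $X_l=D_l-\mathbb E[D_l\mid c_l]$. Given $c_l$, changing one earlier coordinate changes $D_l$ by at most $\Gamma/L^2$. Applying (1) conditionally on $c_l$ gives $\|X_l\|_{L^q}\le\sqrt{qL}\,\Gamma/L^2$. A second application of (1) gives (6). ∎

Fix a reference block $b_0$. Given $\mu$, define the cost of placing block $b$ in layer $l$ as
$$G_l(b)=\Phi(\mu[l\leftarrow b])-\Phi(\mu[l\leftarrow b_0]).$$

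**Lemma A.2** *We have $|G_l|\le A/L$ and*
$$|G_l-G_k|\le\frac{4A|l-k|+\Gamma}{L^2}.\tag{7}$$
*Let $\nu_l$ be finitely supported signed measures with $|\nu_l|_1\le2$ and $\sum_l\nu_l=0$. Any functions satisfying (7) also satisfy*
$$\Big|\sum_l\int G_l\,d\nu_l\Big|\le\frac{4A}{L^2}\sum_l\Big|\sum_{k\le l}\nu_k\Big|_1+\frac{2\Gamma}L.\tag{8}$$

**Proof** The first bound is Assumption 2.1(1). Exchanging layers $l$ and $k$ takes at most $2|l-k|$ adjacent swaps. Doing so in both terms of $G_l(b)$ costs at most $4A|l-k|/L^2$. The result is $G_k(b)$, except that layer $l$ holds $\mu_k$ in place of $\mu_l$. Correcting this costs at most $\Gamma/L^2$, which proves (7).

Now set $\tilde G_l=\min_k(G_k+4A|l-k|/L^2)$. Then $|\tilde G_l-G_l|\le\Gamma/L^2$ and $|\tilde G_{l+1}-\tilde G_l|\le4A/L^2$. Replacing $G$ by $\tilde G$ and summing by parts gives (8). ∎

**Lemma A.3** *Every profile $\theta$ satisfies $|F(\theta)-F(P\theta)|\le4A\operatorname{disc}(\theta)+2\Gamma/L$.*

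**Proof** Take profiles with $P\theta=P\theta'$ and any weights $w$, and let $\mu$ represent $(w,\theta)$. We transport the weights to $\theta'$.

For each operation $o$, lay consecutive intervals $I_{1,o},\dots,I_{L,o}$ of lengths $\theta_{l,o}$ along the half-line, starting at zero. Do the same with intervals $I'_{l,o}$ of lengths $\theta'_{l,o}$. The two families have the same total length. Let $\mu'_l$ be the sum, over $k$ and $o$, of a mass $|I'_{l,o}\cap I_{k,o}|$ at the block $(o,w_{k,o})$. Then $\mu'_l$ gives operation $o$ probability $\theta'_{l,o}$, and
$$\Big|\sum_{k\le l}(\mu'_k-\mu_k)\Big|_1\le\Big|\sum_{k\le l}(\theta'_k-\theta_k)\Big|_1.$$

Along the segment from $\mu$ to $\mu'$, the derivative of $\Phi$ is $\sum_l\int G_l\,d(\mu'_l-\mu_l)$, with $G_l$ computed at the current point. By (8),
$$\Phi(\mu')\le\ell(w,\theta)+4A\operatorname{disc}(\theta'-\theta)+2\Gamma/L.$$

Keep $u$, and draw each $w'_{l,o}$ independently from $\mu'_l$ conditioned on operation $o$, choosing arbitrarily if $\theta'_{l,o}=0$. Multilinearity gives $\mathbb E\,\ell(w',\theta')=\Phi(\mu')$, so $F(\theta')\le\Phi(\mu')$. Take the infimum over $w$, and apply the result to $\theta$ and $P\theta$ in both orders. ∎

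### A.2 Main Result

**Definition A.1** *A stagewise profile $\theta$ is **$M$-regular** with gradient $g\in PZ$ if, for all stagewise profiles $\theta'$,*
$$|F(\theta')-F(\theta)-\langle g,\theta'-\theta\rangle|\le M\|\theta'-\theta\|^2.$$

The entries of a perturbed profile are at least $1/(2K)$. At such a profile, (3) shows that the entries of $g$ are bounded by $2A$. The next lemma is a quantitative form of Alexandrov's theorem.

**Lemma A.4** *With probability at least $1-\rho$, the $(m,\delta)$-perturbed profile is $M$-regular for $M=Cm^2\Gamma/(\delta\rho)$.*

**Proof** Let $U=F-K\Gamma\|\cdot\|^2$, restricted to stagewise profiles. Choose an orthonormal basis $e_1,\dots,e_p$ of $PZ$ in which each vector is supported on one stage. The entries of $e_i$ are at most $C\sqrt m$ in absolute value. Write $r(v)=\sum_i|\langle v,e_i\rangle|$. By (3) and a direct estimate of the quadratic term, whenever both arguments are stagewise profiles,
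$$|U(\theta+v)-U(\theta)|\le C\Gamma\,r(v)/\sqrt m.\tag{9}$$

On a line parallel to $e_i$, the negative second derivative of the concave function $U$ is a positive measure $\nu$. By (9), its mass is at most $C\Gamma/\sqrt m$. Call a point $s$ of the line *bad* if $\nu([s-r,s+r])>2\lambda r$ for some $r>0$. By the Hardy–Littlewood maximal inequality, the bad points have length at most $C\Gamma/(\lambda\sqrt m)$.

The profile $\theta$ is uniform on a product of $m$ orthogonal regular simplices with sides of order $\delta/\sqrt m$. The projection of this set along $e_i$ has $(p-1)$-volume at most $C\sqrt m/\delta$ times the $p$-volume of the set. By Fubini's theorem, $\theta$ is bad in direction $e_i$ with probability at most $C\Gamma/(\lambda\delta)$. Take $\lambda=Cm\Gamma/(\delta\rho)$. With probability at least $1-\rho$, it is then bad in no direction.

On this event, let $\tilde g$ be a supergradient of $U$ at $\theta$, and put
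$$\mathcal R(v)=U(\theta)+\langle\tilde g,v\rangle-U(\theta+v).$$
This function is convex and nonnegative. In each basis direction $\nu$ has no atom at $\theta$, so $\langle\tilde g,e_i\rangle$ is the partial derivative. The points $\theta\pm re_i$ are profiles for $0\le r\le r_0=1/(C\sqrt m)$, and integrating $\nu$ gives $\mathcal R(\pm re_i)\le2\lambda r^2$.

If $r(v)\le r_0$, then $v$ is a convex combination of the vectors $\pm r(v)e_i$, so $\mathcal R(v)\le2\lambda r(v)^2$. Otherwise (9) gives $\mathcal R(v)\le C\Gamma r(v)/\sqrt m\le C\Gamma r(v)^2$. Since $r(v)^2\le p\|v\|^2$, both cases give $\mathcal R(v)\le C\lambda m\|v\|^2$. Adding back the quadratic term proves the lemma. ∎

**Lemma A.5** *Let $\theta$ be $M$-regular with gradient $g$, where $M\ge\Gamma$, and let its entries be at least $1/(2K)$. If $w$ is $\varepsilon$-optimal, then $a=\nabla\ell(w,\theta)$ satisfies*
$$\|a-g\|\le C\Big(\sqrt{M\varepsilon}+\frac\Gamma{\sqrt L}+\frac1m\Big).$$

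**Proof** By (5), whenever $\theta+v$ is a profile,
$$F(\theta+v)-F(\theta)\le\varepsilon+\langle a,v\rangle+K\Gamma\|v\|^2.\tag{10}$$
The entries of $a$ and $g$ are bounded, so both choices of $v$ below are admissible when $C$ is large.

First take $v=-r(Pa-g)$ with $r=1/(CM)$. Regularity bounds the left side of (10) below by $\langle g,v\rangle-M\|v\|^2$. Thus
$$r\|Pa-g\|^2\le\varepsilon+(M+K\Gamma)r^2\|Pa-g\|^2,$$
and $\|Pa-g\|^2\le CM\varepsilon$.

Next take $v=-r(a-Pa)$ with $r=1/(C\Gamma)$, and write $x=\|a-Pa\|$. Since $P(\theta+v)=\theta$, Lemma A.3 bounds the left side of (10) below by $-Crx/m-2\Gamma/L$. Thus
$$rx^2\le\varepsilon+K\Gamma r^2x^2+Crx/m+2\Gamma/L,$$
and $x^2\le C(\Gamma\varepsilon+\Gamma^2/L+1/m^2)$. The triangle inequality finishes the proof. ∎

**Proof of Theorem 3.1** We work on the event of Lemma A.4, which does not depend on $w$, $\varepsilon$ or $q$. Because $g$ is stagewise, $\langle g,c\rangle=\langle g,Pc\rangle$. Lemma A.3 and regularity give
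$$|F(c)-F(\theta)-\langle g,c-\theta\rangle|\le4A\operatorname{disc}(c)+2\Gamma/L+M\|Pc-\theta\|^2.$$
By (2),
$$\|F(c)-F(\theta)-\langle g,c-\theta\rangle\|_{L^q}\le C\eta_q\sqrt{q/L}.\tag{11}$$

For the shared risk, (1) gives $\|\langle a-g,c-\theta\rangle\|_{L^q}\le\sqrt{2q/L}\,\|a-g\|$. Combining this with (6) and Lemma A.5,
$$\|\ell(w,c)-\ell(w,\theta)-\langle g,c-\theta\rangle\|_{L^q}\le C\eta_q\sqrt{q/L}.\tag{12}$$
Subtracting the variables in (11) and (12) proves the theorem. ∎

### A.3 Applications

**Proof of Corollary 3.1** Let $Y(c)=\langle g,c-\theta\rangle$ and $\sigma_g^2=L\operatorname{Var}Y$. Then $\|g\|^2/(2K)\le\sigma_g^2\le\|g\|^2$, and (11) gives $|\sigma-\sigma_g|\le C\eta_2$. Part 1 is trivial unless $\eta_2/\sigma$ is small, so in both parts we may assume $\sigma_g\ge\sigma/2$.

The variable $Y$ is a sum of independent centered terms bounded by $C/L$. By the Berry–Esseen theorem, any such sum with standard deviation $s$ is within $C/(Ls)$ of the corresponding Gaussian in Kolmogorov distance.

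*Part 1.* By (11) and (12), both differences in the definition of $\tau$ are within $C\eta_2/\sqrt L$ of $Y(c)-Y(c')$ in $L^2$. They have the same nonzero sign unless $|Y(c)-Y(c')|\le t/\sqrt L$ or one of the two errors exceeds $t/\sqrt L$. Therefore
$$1-\tau\le C\,\frac{t+L^{-1/2}}\sigma+C\,\frac{\eta_2^2}{t^2}.$$
Take $t=\eta_2^{2/3}\sigma^{1/3}$ and use $L^{-1/2}\le\eta_2$.

*Part 2.* For $N$ copies of a variable $X$, we have $\mathbb E\max_i|X_i|\le N^{1/q}\|X\|_{L^q}\le e\|X\|_{L^q}$. Theorem 3.1 thus gives
$$\mathbb EF(\hat c)-\mathbb E\min_iF(c^i)\le C\eta_q\sqrt{q/L}.$$
It remains to show that $\mathbb E[F(c^1)-\min_iF(c^i)]\ge\sigma\sqrt{q/L}/C$. By (11) and the same maximal bound, it suffices to show this for $Y$.

Let $k=\lceil\log_8N\rceil$, which is of order $q$, and let $s=\sigma_g/\sqrt L$. The ratio $\sqrt k/(Ls)$ is at most $C\eta_q/\sigma$, and hence small. We can therefore greedily partition the layers into $k$ groups, each contributing variance at least $s^2/(2k)$ to $Y$. By Berry–Esseen, each group's sum lies below minus its standard deviation with probability at least $1/8$. So $Y\le-s\sqrt{k/2}$ with probability at least $8^{-k}\ge1/(8N)$.

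With probability bounded below by an absolute constant, this happens for some $c^i$ with $i\ge2$, while $Y(c^1)\ge0$. Since $Y(c^1)-\min_iY(c^i)$ is nonnegative, its mean is at least $s\sqrt k/C$. ∎

**Proof of Proposition 2.1** The three bounds are preserved by averaging, so consider one example. By the chain rule, a composition of at most $L$ layers has first derivative bounded by $e^B$ and second derivative bounded by $Be^{3B}$. Hence the loss, viewed as a function $h_k$ of the state $z_k$, has first and second derivatives bounded in terms of $B$.

Replacing block $l$ moves $z_l$ by at most $2B/L$, which gives the first condition. Applying $b$ and $b'$ to $z$ in either order gives a point within $B^2/L^2$ of $z+(f_b(z)+f_{b'}(z))/L$, which gives the third.

For the second condition, which is symmetric in the two layers, let $l<k$. The function
$$z\mapsto h_k(z+f_b(z)/L)-h_k(z+f_{b'}(z)/L)$$
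has gradient $O_B(1/L)$, and replacing block $l$ moves its argument $z_{k-1}$ by $O_B(1/L)$. ∎

**Lemma A.6** *Under the network conditions of Corollary 3.2, an i.i.d. sample $S$ with $|S|\ge m^3d$ satisfies*
$$\mathbb E\sup_{w,\ \theta\text{ stagewise}}|\ell_S(w,\theta)-\ell_{\mathcal D}(w,\theta)|\le C(d/|S|)^{1/3}.$$

**Proof** Let $k=\lceil(|S|/d)^{1/3}\rceil\ge m$. Cut the stages into at most $2k$ groups of consecutive layers, each of length at most $\lceil L/k\rceil$. Process the groups in turn. In group $I$, choose $j\in I$ uniformly and copy the weights of layer $j$ to all of $I$. Since $\theta$ is constant on $I$, this replaces each $\mu_l$ with $l\in I$ by $\mu_j$.

Fix one example, and define $G_l$ from its loss. By (4), the loss changes by $\sum_{l\in I}\int G_l\,d(\mu_j-\mu_l)+O(|I|^2/L^2)$. The mean of the first term over $j$ is
$$\frac1{|I|}\sum_{l,j\in I}\int(G_l-G_j)\,d\mu_j,$$
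which is $O(|I|^2/L^2)$ by (7). Singleton groups contribute nothing, and all other groups have $|I|\le2L/k$. The total mean change is thus at most $C/k$ in absolute value, for every example.

The supremum is therefore at most $C/k$ plus the supremum over weights that are constant on each group. Such a pair $(w,\theta)$ is described by $O(k)$ bounded vectors of dimension $O(d)$. The loss is $C$-Lipschitz in the maximum of their Euclidean distances. The resulting class has uniform log-covering number at most $Ckd\log(C/r)$ at scale $r$. Dudley's entropy bound gives an expected supremum of at most $C\sqrt{kd/|S|}$, and the choice of $k$ finishes the proof. ∎

**Proof of Corollary 3.2(1)** Lemma A.6 and Markov's inequality show that $w$ is $\varepsilon$-optimal for $\ell_{\mathcal D}$ with probability at least $1-\rho$. The sample $V$ is independent of $(w,\theta)$, so
$$\mathbb E\|\nabla\ell_V(w,\theta)-\nabla\ell_{\mathcal D}(w,\theta)\|^2\le KA^2/|V|.$$
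With probability at least $1-\rho$, the bound of Lemma A.5 therefore holds for $\nabla\ell_V(w,\theta)$ with an extra term $C(\rho|V|)^{-1/2}$. Since (6) applies to $\ell_V$, so does (12), with the enlarged $\eta_q$. The proof of Corollary 3.1 needs only (11), (12) and their difference. Part 2 is proved in Appendix B. ∎

**Proof of Corollary 3.3** The quantity $tF_t(c)$ is the standalone value of $\mathcal L_T+t\ell_V$ minus that of $\mathcal L_T$. Both objectives satisfy Assumption 2.1 with constants $2A$ and $2\Gamma$. Apply Theorem 3.1 to each, subtract, and divide by $t$. ∎

## Appendix B. Controller Results

Here $C'$ and $Q$ denote constants depending only on $A,K,\Gamma,m,\delta,H$. We may assume $\varepsilon\le1$. By (3), $\nabla J$ has bounded entries, as does $\nabla\ell$. Since $\gamma R\le H$, both controllers have bounded logits, and their profiles have entries at least some $\kappa\ge1/C'$.

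### B.1 Both Controllers Follow Approximate Supergradients

Call $a$ a *$\xi$-supergradient* of $F$ at a stagewise profile $\theta$ if, for all stagewise profiles $\theta+v$,
$$F(\theta+v)\le F(\theta)+\langle a,v\rangle+Q\|v\|^2+\xi.\tag{13}$$
By (10), the gradient of any $\varepsilon$-optimal supernet is an $\varepsilon$-supergradient.

**Lemma B.1** *If $\theta$ is stagewise with entries at least $\kappa$, then $\nabla J(\theta)$ is a $(C'/\sqrt L)$-supergradient of $F$ at $\theta$.*

**Proof** Let $c\sim\theta$ and $\Xi(c)=\operatorname{disc}(c)+\|Pc-\theta\|+\Gamma/L$. By (2), $\mathbb E\,\Xi\le C'/\sqrt L$.

*Step 1: extend standalone weights to a supernet.* Choose $w^c$ with $\ell(w^c,c)\le F(c)+L^{-2}$. Compute $G_l$ at the blocks used by $c$, and let $\underline G_l(o)=\inf_{v\in\mathcal W_o}G_l((o,v))$. By near-optimality, the block used in layer $l$ attains $\underline G_l(c_l)$ to within $L^{-2}$. Reset each unused weight $w^c_{l,o}$ to attain $\underline G_l(o)$ to within $L^{-2}$. This changes neither $\ell(w^c,c)$ nor $G_l$.

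Put $a^c=\nabla\ell(w^c,c)$. The functions $\underline G_l$ inherit (7) and the bound $A/L$. Split $\theta-c=(\theta-Pc)+(Pc-c)$, and apply (8) to the second part. This gives
$$|\langle a^c,\theta-c\rangle|\le C\,\Xi(c).\tag{14}$$

*Step 2: $\bar a=\mathbb Ea^c$ satisfies (13).* Let $v\ne0$ and $r=\max_{l,o}|v_{l,o}|/\kappa$, so that $r\le C'\|v\|$. If $r>1$, then (13) holds for large $Q$, because $F$ is Lipschitz and $\bar a$ is bounded. Otherwise $\theta+v/r$ is a profile, and so is
$$\theta'=c+r(\theta+v/r-c)=\theta+v+(1-r)(c-\theta).$$
By (5) and (14),
$$F(\theta')\le F(c)+\langle a^c,v\rangle+2K\Gamma r^2+C\,\Xi(c).$$
Lemma A.3 and (3) give $F(\theta+v)\le F(\theta')+C\,\Xi(c)$ and $F(c)\le F(\theta)+C\,\Xi(c)$. Taking expectations proves (13) for $\bar a$, with $\xi=C'/\sqrt L$.

*Step 3: compare $\bar a$ with $\nabla J$.* Define
$$s_{l,o}=\mathbb E\big[\ell(w^c,c[l\leftarrow o])-F(c[l\leftarrow o])\big]\ge0.$$
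The $l$-th component of $\bar a-\nabla J(\theta)$ is $Ls_l$, centered. Resampling one layer preserves the law of $c$, so
$$\sum_{l,o}\theta_{l,o}s_{l,o}=L\,\mathbb E[\ell(w^c,c)-F(c)]+\mathbb E\langle a^c,\theta-c\rangle\le C'/\sqrt L.$$
All terms on the left are nonnegative and $\theta_{l,o}\ge\kappa$, so $\sum_{l,o}s_{l,o}\le C'/\sqrt L$. Hence $|\langle\bar a-\nabla J(\theta),v\rangle|\le C'/\sqrt L$ whenever $\theta+v$ is a profile. ∎

### B.2 Stability of the Search

Gradient descent on a semiconcave function can be unstable forward in time, but it is stable backward. We use a discrete, quantitative version of this principle; see Lions and Seeger (2024) for the continuous theory.

**Proof of Theorem 3.3** Let $\tilde F(\alpha)=F(\theta(\alpha))$ on $PZ$. The softmax has bounded first and second derivatives. After enlarging $Q$, the function $\tilde F$ is therefore Lipschitz and $\tilde F-Q\|\cdot\|^2$ is concave. For the same reason, both controllers subtract $\gamma$ times a $\xi$-supergradient of $\tilde F$, in the sense of (13) on $PZ$, with $\xi=\varepsilon+C'/\sqrt L$. The set $\partial\tilde F(x)$ of $0$-supergradients is nonempty, compact, convex and uniformly bounded. Assume $\gamma\le1/(8Q)$.

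Let $a$ be a $\xi$-supergradient at $x$, and let $a'\in\partial\tilde F(x')$. Adding their defining inequalities gives $\langle a-a',x-x'\rangle\le2Q\|x-x'\|^2+\xi$. Consequently
$$\|(x-\gamma a)-(x'-\gamma a')\|^2\ge(1-4\gamma Q)\|x-x'\|^2-2\gamma\xi.\tag{15}$$

Define the backward step
$$\Pi(y)=\arg\min_x\ \Big\{\|x-y\|^2/(2\gamma)-\tilde F(x)\Big\}.$$
The objective is strongly convex, and $\Pi(y)=x$ exactly when $y\in x-\gamma\,\partial\tilde F(x)$. Let $\Psi$ be the $R$-fold composition of $\Pi$. By (15) with $\xi=0$, the map $\Psi$ is $e^{4QH}$-Lipschitz. It also moves each point by at most $C'$.

Compare either controller with the exact backward sequence started at its final point. Iterating (15) shows that $\Psi(\alpha^R)$ and $\Psi(\bar\alpha^R)$ both lie within $r=C'\sqrt\xi$ of $\alpha^0$. Both final points therefore belong to
$$S=\Psi^{-1}\big(\overline{\mathrm{Ball}}(\alpha^0,r)\big).$$

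The set $S$ is compact and connected. Indeed, $\Pi$ is continuous and proper, with nonempty convex fibers. If the preimage of a compact connected set split into two disjoint nonempty compact pieces, each fiber would lie in one piece. The images of the pieces would then disconnect the set. Apply this observation $R$ times.

By connectedness, $S$ contains at least $\operatorname{diam}(S)/(2r)$ points at mutual distance at least $2r$. The open balls of radius $r$ around them are disjoint, and $\Psi$ maps them into $\mathrm{Ball}(\alpha^0,C'r)$. Thus
$$r^{p-1}\operatorname{diam}(S)\le C'\operatorname{vol}\Psi^{-1}\big(\mathrm{Ball}(\alpha^0,C'r)\big).$$
The expectation of this volume is $\int\Pr(\|\alpha^0-\Psi(y)\|<C'r)\,dy$. The initialization has bounded density and bounded support. The integrand is therefore at most $C'r^p$, and it vanishes outside a ball of radius $C'$.

It follows that $\mathbb E\operatorname{diam}(S)\le C'\sqrt\xi$. Markov's inequality finishes the proof, since the softmax and $J$ are Lipschitz. ∎

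**Proof of Corollary 3.2(2)** With probability at least $1-\rho$, the uniform deviations of Lemma A.6 for $T$ and $V$ are both at most $\xi_0=C\rho^{-1}(d/\min\{|T|,|V|\})^{1/3}$. Each $w^t$ is then $(\varepsilon_0+2\xi_0)$-optimal for $\ell_{\mathcal D}$. Applying (5) to $\ell_V$ shows that $\nabla\ell_V(w^t,\theta(\alpha^t))$ is an $(\varepsilon_0+4\xi_0)$-supergradient of $F$. The preceding proof covers every sequence of such supergradients, including those that depend on $V$. ∎

## Appendix C. Counterexamples

**Proof of Theorem 3.2** All three examples use the scalar state $z_0=0$ and two operations without weights, $f_1=1$ and $f_2=-1$. The feature $X=z_L$ is the average of $L$ independent signs, and swapping layers does not change it. For uniform or perturbed profiles, $Y=\sqrt L(X-\mathbb EX)$ has variance in $[3/4,1]$. It converges to a Gaussian along any subsequence on which this variance converges.

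*Part 1.* Take $\Phi=(1-uX)^2$ with $u\in[-1,1]$, an instance of feature map selection. Assumption 2.1 holds with absolute constants. Here $F(c)=(1-|X|)^2$, so $\sigma^2\to4(1-2/\pi)$ under the uniform profile.

The shared risks of $c$ and $c'$ differ with sign $-\operatorname{sign}(u)\operatorname{sign}(X-X')$. Flipping every operation in both configurations reverses this sign. It preserves $F$ and the sampling distribution, so $\tau=0$.

For the other two parts, let $\omega=4/\Gamma$ and $s\in(0,1]$, and take
$$\Phi=sX+\sqrt{(X-u)^2+\omega^2},\qquad u\in[-3,3].$$
The first two derivatives in $X$ are bounded by $2$ and $\Gamma/4$, so Assumption 2.1 holds with $A=4$. We have $F(c)=sX+\omega$, and hence $\sigma\ge s\sqrt3/2$.

*Part 2.* Let $\Gamma=\beta\sqrt L$ and $y=\sqrt L(u-\mathbb EX)$. Up to an increasing affine map, the shared risk is $sY+\sqrt{(Y-y)^2+16/\beta^2}$. The optimal $y$ is the zero of the decreasing function
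$$y\mapsto\mathbb E\frac{Y-y}{\sqrt{(Y-y)^2+16/\beta^2}}.$$
Along a subsequence with $Y\Rightarrow W\sim\mathcal N(0,v)$, these functions converge pointwise to a strictly decreasing odd function. The optimal $y$ therefore tends to zero.

So $\tau$ converges to the Kendall correlation of $W$ and $sW+\sqrt{W^2+16/\beta^2}$. Ties have probability zero in the limit, so this correlation is continuous in $(s,v)$. By symmetry it vanishes at $s=0$. A small fixed $s>0$ thus makes its absolute value at most $\beta$ for all $v\in[3/4,1]$.

*Part 3.* Let $\zeta=\sqrt\beta/2$, $s=\zeta/4$ and $u=\mathbb EX+\zeta\omega$. Since $L\omega^2\to\infty$, Jensen's inequality bounds the excess risk, for large $L$, by
$$\sqrt{\omega^2+\zeta^2\omega^2+1/L}-\omega\le\zeta^2\omega=\beta/\Gamma.$$
With probability tending to one, $|X-\mathbb EX|\le\zeta\omega/2$. On this interval the derivative of the shared risk in $X$ is at most $s-(\zeta/2)/\sqrt{1+\zeta^2/4}<0$. The standalone risk is strictly increasing in $X$, and ties have vanishing probability. Hence $\tau\to-1$. ∎
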